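# Consistency of stochastic tree ensembles for nonlinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the XBART forest of He and Hahn is consistent. Their guarantee concerns one tree of limited depth, with the null cutpoint switched off, a uniform design, and a continuous regression function satisfying a structural condition. Here consistency is established for the backfitted ensemble, with stochastic stopping, sampled leaf and variance parameters, and no depth limit. The design is arbitrary, the response need only be square integrable, and the structural condition is relaxed to an $L^2$ version. Under sufficient impurity decrease, the forest also attains a polynomial rate without tuning. Finally, it is shown that enough trees remove the structural condition altogether. With the default leaf variance and a slowly refined cutpoint grid, $n^\gamma$ trees in dimension $p$ are consistent for every regression function when $(p-1)/(p+1)<\gamma<1$. When $p\ge2$ and $\gamma<1/3$, they miss a quadratic polynomial. In two dimensions the critical exponent is therefore $1/3$.

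## 1 Introduction

Sums of regression trees are a standard tool for prediction with tabular data. Bayesian additive regression trees, or BART (Chipman et al., 2010), are accurate but slow to fit. XBART (He et al., 2019; He and Hahn, 2023) gains speed by regrowing each tree from its root. Cutpoints are drawn in proportion to a marginal likelihood, and a branch ends when a "null cutpoint" is drawn.

Little is known about what this algorithm estimates. Theorem 1 of He and Hahn (2023), which adapts Scornet et al. (2015), treats a single tree without the null cutpoint, whose depth satisfies $2^{d_n}(\log n)^9/n\to0$. It assumes uniform covariates and a continuous regression function whose oscillation vanishes along the cells of a population-level tree. Those authors leave the ensemble case open.

Work on neighboring methods does not settle it. Posterior concentration for BART (Ročková and van der Pas, 2020) does not apply, because XBART does not sample the posterior. Tan et al. (2024) show that adding trees helps the BART sampler mix on discrete features, but that is a different Markov chain. For CART, Klusowski and Tian (2024) prove consistency in additive models, while Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates under sufficient impurity decrease. Xu et al. (2026) obtain locally adaptive rates by stopping at a calibrated impurity threshold. These CART results impose structure on the regression function and an external limit on tree growth, and none involves backfitting.

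The present paper analyzes the forest itself. Section 2 recalls the algorithm. Section 3.1 proves consistency for any fixed numbers of trees and sweeps, with XBART's own stopping rule as the only control on tree size. Section 3.2 gives a rate. Section 3.3 shows that a sublinear number of trees makes XBART consistent with no structural condition, and that polynomially many are necessary under the default leaf variance.

## 2 The recursive, stochastic algorithm

The data $(x_i,y_i)$, $i\le n$, are independent copies of $(X,Y)$. The covariate $X\in[0,1]^p$ has an arbitrary law $P$, the dimension $p$ is fixed, and $\mathbb EY^2<\infty$. Put $f(x)=\mathbb E[Y\mid X=x]$ and $\epsilon=Y-f(X)$, and assume $v=\mathbb E\epsilon^2>0$.

Functions are identified with their vectors of sample values, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. For a set $A$ and a vector $r$, let $N_A=\#\{i:x_i\in A\}$ and $r(A)=\sum_{x_i\in A}r_i$. The letter $c$ denotes positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

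### 2.1 Growing a single tree

A *cut* is a set $H=\{x^{(j)}\le t\}$ or $\{x^{(j)}<t\}$. The empty set and the whole cube are *trivial* cuts. Each node $A$ has a set $\mathcal C_A$ of at most $pn$ candidate cuts, each leaving observations of $A$ on both sides. A node without candidates is a leaf.

Given a working response $r$, an error variance $\sigma^2$ and a leaf variance $\tau$, set
$$
\lambda=\frac{\sigma^2}{\tau},\qquad D(A)=\frac{r(A)^2}{N_A+\lambda},\qquad \Delta(A,H)=D(A\cap H)+D(A\setminus H)-D(A).
$$
Fix $\alpha\in(0,1)$ and $\beta>0$, and let $\pi_d=\alpha(1+d)^{-\beta}$. After a common rescaling, the split criterion of He and Hahn (2023, Proposition 1) gives the null cutpoint at depth $d$ the weight $1-\pi_d$. A candidate $H$ has weight
$$
\frac{\pi_d}{|\mathcal C_A|}\,G(A,H)\,e^{\Delta(A,H)/2\sigma^2},\qquad
G(A,H)^2=\frac{1+N_A/\lambda}{(1+N_{A\cap H}/\lambda)(1+N_{A\setminus H}/\lambda)}. \tag{1}
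$$
One option is drawn in proportion to these weights. The null cutpoint, for which we set $\Delta=0$, makes $A$ a leaf. Otherwise the recursion continues in both children.

Let $Z(A,H)^2$ be the value of $\Delta(A,H)$ at $\lambda=0$, which is the CART gain. Then $Z=|\langle r,\chi\rangle|$ for a unit vector $\chi$ supported on $A$ and orthogonal to the constants. We will use
$$
(1+n/\lambda)^{-1/2}\le G\le1,\qquad -\lambda\,r(A)^2/N_A^2\le\Delta\le Z^2. \tag{2}
$$
The bounds on $G$ are immediate. The lower bound on $\Delta$ follows from $D(A\cap H)+D(A\setminus H)\ge r(A)^2/(N_A+2\lambda)$. For the upper bound, $D(A)$ is $r(A)^2/N_A$ reduced by the fraction $\lambda/(N_A+\lambda)$. This fraction is larger in the children, and $Z^2\ge0$.

A leaf receives the value $r(A)/(N_A+\lambda)+\sigma\xi_A/\sqrt{N_A+\lambda}$, where the $\xi_A$ are independent standard normals. A tree $T$ with $K$ leaves therefore has fitted vector
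$$
g=S_Tr+z,\qquad 0\preceq S_T\preceq\Pi_T,\qquad \mathbb E[\|z\|^2\mid T,\sigma,\tau]\le\sigma^2K, \tag{3}
$$
where $S_T$ takes shrunken leaf means and $\Pi_T$ takes ordinary leaf means. Write $D(T)=\sum_{\text{leaves}}D(A)=\langle r,S_Tr\rangle$.

### 2.2 Tree ensembles

The response is centered, and the $L$ trees $g_1,\dots,g_L$ start at zero. In each of $I$ sweeps, for $h=1,\dots,L$, tree $h$ is regrown on
$$r=y-\bar y-\sum_{l\ne h}g_l.$$
The fit after sweep $k$ is $F^{(k)}=\bar y+\sum_lg_l$. As in the theorem of He and Hahn, variables are not subsampled.

Each variance parameter is either held fixed or sampled as in their Section 3.2:

- After each tree, $\sigma^2$ is drawn from the inverse-Gamma law with parameters $(n+a_\sigma,\ \|y-\bar y-\sum_lg_l\|^2+b_\sigma)$.
- After each sweep, $\tau$ is drawn from the inverse-Gamma law with parameters $(K_{\rm tot}+a_\tau,\ \sum\mu^2+b_\tau)$, where the sum is over all $K_{\rm tot}$ leaf values.

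Here $a_\sigma,a_\tau>0$ are constants. The starting variances, $b_\sigma$ and $b_\tau$ may depend on the data, provided that they and their reciprocals are $O_P(1)$. The one exception is Section 3.3, where $\tau$ may tend to zero.

## 3 Theory

Call XBART *consistent* if, for every $k\le I$,
$$
n^{-1}\|F^{(k)}-f\|^2\to0\qquad\text{and}\qquad\int\min\{1,(F^{(k)}-f)^2\}\,dP\to0 \tag{4}
$$
in probability. The usual average over sweeps inherits both properties. If $|f|\le M$, then (4) implies that the prediction clipped to $[-M,M]$ has vanishing mean squared error.

### 3.1 Consistency

The candidates are *dense* if, uniformly over nodes, every cut divides the node's observations as some candidate or trivial cut does, up to $o(n)$ observations. This holds when all observed cutpoints are offered, with or without a minimum leaf size of order $o(n)$. In the absence of ties, it also holds for a growing number of equally spaced node quantiles.

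**Theorem 1.** *Assume Condition 1 below. Let $L$ and $I$ be fixed, and let the candidates be dense. Suppose that either*

*(a) the null cutpoint is used, with no depth limit or with any limit $d_n\to\infty$; or*

*(b) the null cutpoint is switched off, $\tau$ is held fixed, $d_n\to\infty$ and $2^{d_n}/n\to0$.*

*Then XBART is consistent.*

*Moreover, $\int(F^{(k)}-f)^2dP\to0$ in probability if every leaf holds at least $\log n$ observations. The same is true if $\max_i|y_i|=O_P(\sqrt{\log n})$ and $2^{d_n}(\log n)^2/n\to0$.*

Apart from centering, the setting of He and Hahn is case (b) with $L=I=1$, uniform $P$, continuous $f$ and Gaussian errors. Case (a) is the forest algorithm.

#### 3.1.1 The condition on theoretical trees

Define
$$\Phi(A)=\frac{(\int_Af\,dP)^2}{P(A)},\qquad \Gamma(A,H)=\Phi(A\cap H)+\Phi(A\setminus H)-\Phi(A),$$
with $0/0=0$. Since $\Phi(A)\le\int_Af^2dP$, the map $\Phi$ is uniformly continuous for the distance $P(A\triangle A')$. The family of cuts is compact for this distance, because every sequence of cuts has a monotone subsequence whose limit is a cut.

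For a finite tree $T$, let $f_T$ be the conditional mean of $f$ given its leaves. Then $\int f_T^2\,dP=\sum_{\text{leaves}}\Phi(A)$. Following Scornet et al. (2015), a *theoretical tree* is an infinite binary tree in which each node $A$ is split by a maximizer of $\Gamma(A,\cdot)$. Write $f_k$ for the conditional mean given its cells of depth $k$.

**Condition 1.** For every theoretical tree, $f_k\to f$ in $L^2(P)$.

**Remark.** For bounded $f$, vanishing oscillation on the cells, as assumed by He and Hahn, gives $f_k\to f$ by dominated convergence. They do not specify how ties are broken. We require convergence for every resolution of ties, including the trivial cut at a node where all gains are zero. Theorem 3(ii) shows that the null cutpoint can indeed stop the forest at such a node.

**Remark.** Condition 1 holds under every design when $f$ is additive with square-integrable components. The argument is in the spirit of Klusowski and Tian (2024). For any cut $H$, summing over cells of depth $k$ gives
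$$
\Big|\int_H(f-f_k)\,dP\Big|\le\sum_A\sqrt{P(A)\Gamma(A,H)}\le\|f_{k+1}-f_k\|_{L^2(P)}\to0 .
$$
If $f_\infty$ is the martingale limit, then $f-f_\infty$ is orthogonal to all indicators of cuts, and hence to $f$. It is also orthogonal to $f_\infty$, so it vanishes.

**Lemma 1 (Nearly greedy trees).** *Under Condition 1, for every $\eta>0$ there are $k$ and $\delta>0$ with the following property. If $T$ is a complete tree of depth $k$, with trivial cuts allowed, and each of its cuts maximizes $\Gamma$ up to $\delta$, then $\int(f-f_T)^2dP\le\eta$.*

*Proof.* Otherwise choose, for each $k$, a counterexample of depth $k$ with $\delta=1/k$. Along a diagonal subsequence the cuts converge at every node. By continuity of $\Phi$, the limit is a theoretical tree. At any fixed depth its squared error is at least $\eta$, since refinement can only reduce the error. This contradicts Condition 1. ∎

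#### 3.1.2 What the sampling of cutpoints guarantees

The next two lemmas hold for every vector $r$, so they apply to residuals that depend on earlier trees.

**Lemma 2 (Sampling nearly optimizes).** *At any node, the probability that the chosen option has $\Delta$ more than $2\sigma^2x$ below that of the best available option is at most $c\,n^{1+\beta}(1+n/\lambda)^{1/2}e^{-x}$.*

*Proof.* Let $\Delta^*$ be the best gain. By (1) and (2), the inferior options have total weight at most $e^{\Delta^*/2\sigma^2-x}$. The best option has weight at least
$$\min\{1-\alpha,\ \pi_d/(pn)\}\,(1+n/\lambda)^{-1/2}e^{\Delta^*/2\sigma^2},$$
and $d<n$. ∎

Put $\omega(d)=\log\{(1-\alpha)/(4\pi_d)\}=\beta\log(1+d)+\omega(0)$. For a tree $T$, define
$$\Omega(T)=\sum_{\text{internal }B}\omega(\text{depth of }B),\qquad q(T)=\prod_{\text{internal }B}\frac1{4|\mathcal C_B|}.$$

**Lemma 3 (Size must be paid for by fit).** *Let $Q$ be the law of the subtree grown from a node $A$ with the null cutpoint. Then $\sum_Tq(T)\le2$, and*
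$$
Q(T)\le q(T)\exp\Big\{\frac{D(T)-D(A)}{2\sigma^2}-\Omega(T)\Big\}. \tag{5}
$$
*If $T$ has $K$ leaves and $t$ is an integer with $\omega(t)\ge0$, then*
$$
\Omega(T)\ge(K-2^t)_+\,\omega(t)-c. \tag{6}
$$
*Consequently, with probability at least $1-2e^{-x}$,*
$$
\frac{D(T)-D(A)}{2\sigma^2}\ge(K-2^t)_+\,\omega(t)-c-x. \tag{7}
$$

*Proof.* For a fixed shape with $j$ internal nodes, summing $q$ over the choices of cuts gives at most $4^{-j}$. Shapes are counted by the Catalan numbers, whose generating function equals 2 at $1/4$.

The total weight at a node is at least $1-\alpha$, and $G\le1$. A given cut at $B$ therefore has probability at most $(4|\mathcal C_B|)^{-1}e^{\Delta/2\sigma^2-\omega(d)}$. Multiplying these bounds gives (5), because the gains telescope.

At most $2^t-1$ nodes have depth below $t$, and only boundedly many have $\omega<0$. This proves (6). Summing (5) over the trees that violate (7) proves the last claim. ∎

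The final ingredient is a counting argument, proved in Appendix A.

**Lemma 4 (Trees of sublinear size).** *Let $K_n=o(n)$.*

*(i) The maximum of $\|\Pi_T\epsilon\|$ over trees with at most $K_n$ leaves is $o_P(\sqrt n)$.*

*(ii) Suppose that, with high probability, $F$ is a sum of a fixed number of such trees. If $\|F-f\|=o_P(\sqrt n)$, then $\int\min\{1,(F-f)^2\}dP\to0$ in probability.*

#### 3.1.3 From one tree to the forest

Because the response is centered, we may assume $\mathbb EY=0$.

**Proposition 1.** *In the setting of Theorem 1, grow a tree on $r=\psi+\epsilon+u$. Here $\psi\in\{f,0\}$, and $u$ is any random vector, determined before the tree is grown, with $\|u\|=o_P(\sqrt n)$. Suppose*
$$
\sigma^2+\sigma^{-2}=O_P(1),\qquad 1/\tau=o_P(n),\qquad \tau=O_P(n). \tag{8}
$$
*Then the tree has $K=o_P(n)$ leaves and $\|g-\psi\|=o_P(\sqrt n)$.*

*Proof.* In case (a), apply (7) at the root with $t=\lfloor\log n\rfloor$. Since $D(T)\le\|r\|^2=O_P(n)$, we get $K=O_P(n/\log\log n)$. In case (b), $K\le2^{d_n}$. Lemma 4(i) and (3) now give
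$$\|S_T(r-\psi)\|=o_P(\sqrt n),\qquad\|g-S_T\psi\|=o_P(\sqrt n).$$
This settles $\psi=0$. For $\psi=f$, fix $\eta>0$ and take $k,\delta$ from Lemma 1.

First we show that, over all boxes,
$$
\sup_A|D(A)/n-\Phi(A)|=o_P(1). \tag{9}
$$
The uniform law of large numbers holds for $1_A$, $Y1_A$ and $Y^21_A$. Also $|u(A)|\le\sqrt n\|u\|$ and $\lambda=o_P(n)$. This gives (9) over boxes with $P(A)\ge s$, for any $s>0$. Over the remaining boxes, both terms are at most $2\mathbb E[Y^21_A(X)]+o_P(1)$, which is uniformly small when $s$ is small.

Let $T_k$ consist of the first $k$ levels of $T$. By Lemma 2 and (8), each choice in these levels maximizes $\Delta/n$ up to $o_P(1)$. By (9), density of the candidates and uniform continuity of $\Phi$, it also maximizes $\Gamma$ over all cuts up to $o_P(1)$. An early leaf is treated as a succession of trivial cuts. Lemma 1 and (9) yield
$$
D(T_k)/n\ge\int f^2dP-\eta-o_P(1).
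$$

Next, $D(T)\ge D(T_k)-o_P(n)$. In case (a), apply (7) to each of the at most $2^k$ subtrees below $T_k$. In case (b), use $\langle r,\Pi_Tr\rangle\ge D(T_k)$. It then suffices to bound the seminorm $\langle r,(\Pi_T-S_T)r\rangle^{1/2}$. This seminorm is dominated by $\|\cdot\|$, and it is at most $M\sqrt{\lambda K}=o_P(\sqrt n)$ on vectors with entries bounded by $M$. Split $r$ into $y1\{|y|\le M\}$ and a remainder, and let $M\to\infty$.

Finally, $D(T)=\langle f,S_Tf\rangle+o_P(n)$, and the eigenvalues of $S_T$ lie in $[0,1]$. Thus
$$
\|f-S_Tf\|^2\le\|f\|^2-\langle f,S_Tf\rangle\le\eta n+o_P(n).
$$
Since $\eta$ is arbitrary, the proposition follows. ∎

*Proof of Theorem 1.* Put $\psi_1=f$ and $\psi_l=0$ for $l\ge2$. We show by induction over the $LI$ updates that, after each of them, (8) holds, every tree has $o_P(n)$ leaves, and $\|g_l-\psi_l\|=o_P(\sqrt n)$ for all $l$.

Tree $h$ is grown on $\psi_h+\epsilon+u$, where
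$$u=-\bar y+\sum_{l\ne h}(\psi_l-g_l).$$
This vector has norm $o_P(\sqrt n)$, by the initialization at the first update and by induction afterwards. Hence Proposition 1 applies.

The new residual sum of squares is $nv+o_P(n)$, so a sampled $\sigma^2$ tends to $v$. For a sampled $\tau$, we have $K_{\rm tot}=o_P(n)$. We also have $\sum\mu^2\le\sum_l\|g_l\|^2=O_P(n)$, because leaves are nonempty. Therefore $1/\tau=O_P(K_{\rm tot})=o_P(n)$ and $\tau=O_P(n)$, which closes the induction.

Summing the trees and applying Lemma 4(ii) proves (4). The statements without truncation are proved in Appendix A. ∎

### 3.2 A rate of convergence

The sufficient impurity decrease condition of Chi et al. (2022) asks that, for some $\rho\in(0,1)$ and all boxes $A$,
$$
\max_H\Gamma(A,H)\ge\rho\,P(A)\operatorname{Var}\{f(X)\mid X\in A\}. \tag{10}
$$

**Theorem 2.** *Suppose that $X$ has a density, $f$ is bounded and satisfies (10), and $\epsilon\sim N(0,v)$ is independent of $X$. Let $L$, $I$ and $\tau$ be constants, and let $\beta>1/2$. Use all cutpoints, the null cutpoint and no depth limit. Start $\sigma^2$ at the sample variance and sample it thereafter. Then, with high probability, for every $k\le I$,*
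$$
\int(F^{(k)}-f)^2dP\le n^{-\phi+o(1)},\qquad \phi=\frac{\log\{1/(1-\rho)\}}{\log\{2/(1-\rho)\}} .
$$

See Appendix B for the proof.

**Remark.** Mazumder and Wang (2023) obtain this exponent for CART by choosing the depth as a function of $\rho$. The forest reaches it without knowing $\rho$ or $v$.

### 3.3 Forests with many trees

With a fixed number of trees, the first tree does asymptotically all the work. With many trees, the ensemble can find interactions that no single greedy cut reveals.

Consider a global grid of cutpoints, as in the original BART. The candidates at a node are the grid cuts that separate its observations. Duplicates may be kept or removed. Put $\kappa=(\log n)^{1/4}$. Call a grid *regular* if it has at most $\kappa$ values per variable and every occupied cell holds at least $n/\kappa$ observations. There are then at most $\kappa$ occupied cells.

The dyadic grid of level $m$ has values $i2^{-m}$, $0<i<2^m$. Level zero is regular, so the finest regular dyadic grid is well defined and can be computed from the covariates.

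**Theorem 3.** *Use the null cutpoint and no depth limit. Let $I$ be fixed and $\tau$ be held fixed during the run, with*
$$L=n^{\gamma+o(1)},\qquad n\tau=n^{\nu+o(1)},\qquad\gamma\ge0,\quad0<\nu\le1 .$$

*(i) Let $\gamma>(p-1)\nu/2$. On a regular grid with vector of cell means $\hat y$, we have $\|F^{(k)}-\hat y\|\le n^{o(1)}$ for every $k\le I$, with high probability. On the finest regular dyadic grid, XBART is consistent for every law of $(X,Y)$ with $\mathbb EY^2<\infty$ and $v>0$.*

*(ii) Let $p\ge2$ and $\gamma<\nu/2$. Take $X$ uniform, $f(x)=(x^{(1)}-\frac12)(x^{(2)}-\frac12)$ and independent standard normal errors. Offer all cutpoints, equally spaced sample quantiles, or a regular grid. Then, with high probability, no tree ever splits, so XBART is inconsistent.*

**Remark.** The default fixed value $\tau=\widehat{\operatorname{Var}}(y)/L$, with $\gamma<1$, has $\nu=1-\gamma$. The two conditions become
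$$\gamma>\frac{p-1}{p+1}\qquad\text{and}\qquad\gamma<\frac13 .$$
They meet when $p=2$. If $X$ has finite support, the set of all cutpoints is eventually a regular grid. Part (i) then gives mean squared error at most $n^{-1+o(1)}$ for every $f$.

#### 3.3.1 Backfitting as a sequence of relaxed projections

Let $V\subset\mathbb R^n$ be the span of the cell indicators, with orthogonal projection $\Pi$. All trees lie in $V$ and depend on $r$ only through $\Pi r$.

Let $e_h^k=\hat y-\bar y-\sum_lg_l$ after update $h$ of sweep $k$, where $h=0$ denotes the start of the sweep. Let $g_h^k$ be the tree drawn at that update. The useful variables are the accumulated residuals
$$w_h^k=\sum_{j\le k}e_h^j,\qquad w_h^0=0.$$
Since $g_h^k-g_h^{k-1}=e_{h-1}^k-e_h^k$ and $g_h^0=0$,
$$
w_h^k=w_{h-1}^k-g_h^k,\qquad \Pi r=w_{h-1}^k-w_h^{k-1},\qquad w_0^k=e_0^1+w_L^{k-1}. \tag{11}
$$
The leaves of a tree are disjoint, so they can be subtracted one at a time. With $u=1_A/\sqrt{N_A}$, leaf $A$ acts by
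$$
w\longmapsto w-\theta(\langle w,u\rangle-b)u, \tag{12}
$$
where
$$
\theta=\frac{N_A}{N_A+\lambda},\qquad b=\langle w_h^{k-1},u\rangle-\frac{\sigma\xi_A}{\sqrt\theta}.
$$

Such iterations are stable whatever the order of the directions. Part (i) of the next lemma is a quantitative form of the boundedness theorems of Aharoni et al. (1984) and Meshulam (1996); see also Bauschke and Tung (2026). Part (ii) parallels the displacement counts of Güntürk and Thao (2019) for linear subspaces. Appendix C proves the version needed here.

**Lemma 5.** *Let $\mathcal U$ be a set of unit vectors in a space of dimension $M$. Suppose each member either belongs to, or is at distance at least $\eta\in(0,1]$ from, every subspace spanned by members. Put $\zeta=(\eta^2/3)^M/4$ and $\Lambda=(3/\zeta)^M$. Starting at $w_0$, apply any sequence of maps (12) with $u\in\mathcal U$, $\theta\in[1/2,1]$ and $|b|\le a$. Then*

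*(i) every iterate has norm at most $\|w_0\|+\Lambda a$;*

*(ii) at most $\{2+\zeta^{-1}\log(\Lambda+\|w_0\|/a)\}^M$ steps begin with $|\langle w,u\rangle|>\Lambda a$.*

In our application $M\le\kappa$. A nonzero distance from a zero-one vector in $\mathbb R^M$ to a span of such vectors is at least $M^{-(M-1)/2}$. Indeed, its square is a ratio of positive integer Gram determinants, and Hadamard's inequality bounds the denominator by $M^{M-1}$. Cell counts lie between $n/\kappa$ and $n$, so we may take $\eta=\kappa^{-\kappa/2}$.

It follows that $\log\Lambda=O(\kappa^3\log\kappa)=o(\log n)$. When $\|w_0\|/a\le n$, the count in (ii) is also $n^{o(1)}$.

#### 3.3.2 Finding hidden interactions

**Lemma 6.** *On a regular grid, suppose $\sigma^2+\sigma^{-2}\le n^{o(1)}$ and $n\tau=n^{\nu+o(1)}$. For each $R=n^{o(1)}$ there is $R'=n^{o(1)}$ with the following property. If $\|\Pi r\|\ge R'$, then with probability at least $n^{-(p-1)\nu/2-o(1)}$ the tree has a leaf $A$ with $|r(A)|>R\sqrt{N_A}$.*

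*Proof.* Call a node *loud* if $|r(A)|>\kappa R\sqrt n$, and *quiet* otherwise. A tree has at most $\kappa$ leaves, so it suffices to produce a loud node. Choose $R_1=n^{o(1)}$ with $R_1^2\ge2\kappa^3R^2+4\sigma^2\log n$, and put $R'=\kappa2^{p+\kappa}R_1$.

Some cell has sum at least $\|\Pi r\|\sqrt n/\kappa$ in absolute value. By inclusion–exclusion, there is a set $O$, an intersection of at most $p$ grid cuts, with
$$|r(O)|\ge2^\kappa R_1\sqrt n .$$
Call one of these cuts *active* at a node if it separates the node's observations.

We prescribe a path from the root, ending at the first loud node. At a quiet node, look at a most probable option. Its probability is at least $1/(p\kappa+1)$.

1. If this option is a cut, take it and move to the child $A$ with the larger value of $|r(A\cap O)|$.
2. If it is the null cutpoint, take an active cut instead and move to the side containing $O$.

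Each move loses an occupied cell, so there are fewer than $\kappa$ moves. Each move at most halves $|r(A\cap O)|$. Hence $|r(A\cap O)|\ge R_1\sqrt n>\kappa R\sqrt n$ throughout. A quiet node on the path therefore has observations both inside and outside $O$, and so has an active cut. The path is thus well defined and ends at a loud node.

At a quiet node, (2) gives $\Delta\ge-\kappa^4R^2\lambda/n=-o(\sigma^2)$ for every candidate. The depth is below $\kappa$. By (1), the odds of any candidate against the null cutpoint are therefore at least $n^{-\nu/2-o(1)}$.

If only one cut $H$ is active, then $r(A\cap H)=r(A\cap O)$. Since $\lambda\le n$,
$$\Delta(A,H)\ge R_1^2/2-\kappa^3R^2\ge2\sigma^2\log n .$$
The odds of this cut then exceed one for large $n$.

Each move of the second kind permanently deactivates a cut. At most $p-1$ such moves occur while two or more cuts are active. The path therefore has probability at least $(p\kappa+1)^{-\kappa}n^{-(p-1)\nu/2-o(1)}$, and the first factor is $n^{-o(1)}$. ∎

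#### 3.3.3 Proof of Theorem 3

*Step 1: bounds valid throughout the run.* A regular grid is a tree with at most $(\kappa+1)^p$ leaves. Lemma 4(i) gives
$$\langle y-\hat y,\epsilon\rangle=\langle y,\epsilon\rangle-\langle y,\Pi\epsilon\rangle=nv+o_P(n).$$
By Cauchy–Schwarz, $\|y-\hat y\|^2\ge nv/2$ with high probability.

Put $W_k=(4\Lambda)^k\sqrt n\log n$ and $s_n=12W_I^2/n=n^{o(1)}$. Condition on data for which the preceding bound holds, $\|y-\bar y\|^2\le W_0^2$, $b_\sigma\le W_0^2$, and the starting $\sigma^2$ lies in $[1/s_n,s_n]$.

Let $\mathcal E$ be the event that all $|\xi_A|\le\log n$ and that all Gamma variables used to draw $\sigma^2$ lie in $[n/2,2n]$. There are polynomially many draws, so $\mathcal E$ has high probability. We claim that, for large $n$ and until a draw violates $\mathcal E$,
$$
1/s_n\le\sigma^2\le s_n,\qquad\|w_h^k\|\le W_k. \tag{13}
$$

Suppose this has held so far. Then $\lambda\le n/\kappa$, so $\theta\ge1/2$ in (12). The noise term in $b$ is at most $a_*=\sqrt{2s_n}\log n\le W_0$. By (11) and Lemma 5(i), the next iterate has norm at most $2W_{k-1}+2\Lambda W_{k-1}\le W_k$.

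Hence $\|e_h^k\|\le2W_I$. The residual sum of squares is $\|y-\hat y\|^2+\|e_h^k\|^2$, so the next sampled $\sigma^2$ lies in $[v/4,s_n]$. This proves (13).

*Step 2: each sweep settles before it ends.* Let $h_k=k\lfloor L/I\rfloor$. We show by induction that there are deterministic $a_k\le n^{o(1)}$ such that, with high probability,
$$
\|w_h^k\|\le a_k\qquad\text{for }h_k\le h\le L. \tag{14}
$$
For $k=0$, take $a_0=0$. Condition on (14) for $k-1$, which is decided before sweep $k$ begins, and put $a=a_{k-1}+a_*$.

After tree $h_{k-1}$ of sweep $k$, all steps satisfy $|b|\le a$ until $\mathcal E$ is violated. Call one of these trees *large* if it has a leaf with $|\langle w_{h-1}^k,u\rangle|>\Lambda a$. By Lemma 5(ii), at most $m_n=n^{o(1)}$ large trees precede a violation.

Apply Lemma 6 with $R=(\Lambda+1)a$. By (11), whenever $\|w_{h-1}^k\|>R'+a$, tree $h$ is large with conditional probability at least $q_n=n^{-(p-1)\nu/2-o(1)}$.

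Let $N$ count the trees grown after $h_{k-1}$ until $\|w_h^k\|\le R'+a$, or $\mathcal E$ is violated, or the sweep ends. Summing conditional probabilities gives $q_n\mathbb EN\le m_n+1$. Since $\gamma>(p-1)\nu/2$, Markov's inequality shows that $N<\lfloor L/I\rfloor$ with high probability.

The norm therefore falls to $R'+a$ by time $h_k$. Lemma 5(i) then gives (14) with $a_k=R'+a+\Lambda a$.

*Step 3: part (i).* By (14),
$$\|\hat y-F^{(k)}\|=\|w_L^k-w_L^{k-1}\|\le n^{o(1)}.$$

Every fixed dyadic level is regular with high probability, because its cells either have probability zero or receive a positive limiting fraction of the data. The selected level thus tends to infinity. For any fixed dyadic step function $f'$, with high probability,
$$\|\hat y-f\|\le\|\Pi\epsilon\|+\|f-f'\|.$$
Such functions are dense in $L^2(P)$, so $\|F^{(k)}-f\|=o_P(\sqrt n)$. Being constant on grid cells, $F^{(k)}$ is a single tree with $o(n)$ leaves. Lemma 4(ii) completes the proof of (i).

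*Step 4: part (ii).* Until the first split, the run coincides with one on the empty grid, so (13) holds. The working response is $y$ plus a constant, which does not affect $Z$.

Given any one column of the design, the $y_i$ are independent, centered and uniformly sub-Gaussian. Sort them by that column. Apply the sub-Gaussian maximal inequality to the partial sums from each end, over dyadic ranges of lengths. A union bound over the $O(\log n)$ ranges shows that, at the root, $\max_HZ^2=O_P(\log\log n)$.

The variance $\sigma^2$ is either its starting value or at least $v/4$. By (2), $e^{\Delta/2\sigma^2}\le n^{o(1)}$ for all root cuts up to the first split, with high probability.

If the smaller child has $m$ observations, then $G\le(2\lambda/m)^{1/2}$. The average of $m^{-1/2}$ over candidates is $O(n^{-1/2})$ for all cutpoints or equally spaced quantiles. On a regular grid it is at most $(\kappa/n)^{1/2}$. Each root therefore splits with conditional probability at most $n^{-\nu/2+o(1)}$. A union bound over the $IL$ trees proves (ii). ∎

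## 4 Discussion

The null cutpoint has two effects. It is enough to prevent overfitting, since every additional leaf must be paid for by fit at a price that grows with depth. It also makes an uninformative cut unlikely, by a factor of about $(n\tau)^{-1/2}$, and so hides pure interactions from any one tree. A large forest overcomes this by repeated attempts. A smaller $\tau$ makes each attempt more likely to succeed: by Theorem 3(i), any positive power of $n$ is a sufficient number of trees for a suitable $\tau$.

Several questions remain open. The number of sweeps is fixed here, so nothing is claimed about the stationary distribution of the chain. Variable subsampling is not covered. Theorem 3(i) requires a slowly refined global grid, and for $p\ge3$ there is a gap between the two exponents of Theorem 3.

## Appendix A: From the sample to the population

*Proof of Lemma 4.* The way a tree with $K$ leaves divides $m$ points is determined by its shape, its split variables and its leaf counts. There are at most $(4p)^K\binom{m+K}{K}$ possibilities. For $m\le2n$ and $K\le K_n$, the total is $e^{o(n)}$.

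For (i), let $\epsilon'$ be $\epsilon1\{|\epsilon|\le M\}$ minus its conditional mean given $X$. Hoeffding's inequality and independence across leaves give
$$\mathbb E\big[e^{c\|\Pi_T\epsilon'\|^2/M^2}\mid x_1,\dots,x_n\big]\le2^K.$$
A union bound shows that $\max_T\|\Pi_T\epsilon'\|^2=o_P(n)$. The remainder satisfies $\mathbb E\|\epsilon-\epsilon'\|^2\le n\mathbb E[\epsilon^21\{|\epsilon|>M\}]$. Let $M\to\infty$.

For (ii), fix $t>0$ and consider the sets $\{F-f>t\}$, where $F$ ranges over sums of $L$ such trees. Once the $L$ partitions of $2n$ points are fixed, the values of $F$ lie in a linear space of dimension at most $LK_n$. By Sauer's lemma, these sets then pick out at most $\sum_{j\le LK_n}\binom{2n}j$ subsets.

Their overall growth function therefore satisfies $\mathcal S(2n)=e^{o(n)}$. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $s$ by $4\mathcal S(2n)e^{-ns^2/8}$, which tends to zero. The same holds for $\{f-F>t\}$. Thus
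$$P(|F-f|>t)\le\frac{\|F-f\|^2}{nt^2}+o_P(1)=o_P(1).\qquad∎$$

We also use the following standard ratio inequality (Haussler, 1992). For a class of $[0,B]$-valued functions of bounded pseudo-dimension, with high probability every member $h$ satisfies
$$
n\!\int h\,dP\le2\sum_ih(x_i)+cB\log n,\qquad \sum_ih(x_i)\le2n\!\int h\,dP+cB\log n. \tag{15}
$$

*End of the proof of Theorem 1.* Apply (15) to indicators of boxes. If a tree $g$ has $K'$ leaves with fewer than $\log n$ observations, then
$$
\int g^21\{|g|>M\}\,dP\le\frac cn\sum_ig(x_i)^21\{|g(x_i)|>M\}+\frac{cK'\|g\|_\infty^2\log n}{n}.
$$
Under the first additional assumption, the last term is zero. Under the second it is $o_P(1)$, because $\|g\|_\infty\le\|r\|_\infty+\sigma\max_A|\xi_A|$ gives $\|g\|_\infty=O_P(\sqrt{\log n})$ by induction over the updates.

For $g=g_l$, the first term is at most
$$\frac{4c}{n}\|g_l-\psi_l\|^2+4c\int\psi_l^21\{|\psi_l|>M/2\}\,dP+o_P(1).$$
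Each $g_l^2$, and hence $(F^{(k)}-f)^2$, is therefore asymptotically uniformly integrable in probability. Together with (4), this proves the claim. ∎

## Appendix B: Proof of the rate (Theorem 2)

Assume $\mathbb EY=0$. Put $m=n^{1-\phi}$ and $\delta=1/\log n$. Write $a\lesssim b$ for $a\le n^{o(1)}b$. We work on the following four events, each of which has high probability.

1. For all boxes, $|\epsilon(A)|\le z_n\sqrt{vN_A}$, where $z_n=c\sqrt{\log n}$. This follows from a union bound, since boxes pick out at most $(n+1)^{2p}$ subsets of the sample.

2. With $Z_y$ computed from $y$, we have $|Z_y(A,H)-\sqrt{n\Gamma(A,H)}|\le c\sqrt{\log n}$ for all boxes and cuts. This is the uniform concentration lemma of Xu et al. (2026, Section 2.6), which requires only a conditionally sub-Gaussian response.

3. Inequality (15) holds for the functions $(\psi-\mu)^21_A$, where $\psi\in\{f,0\}$, $|\mu|\le\log n$ and $A$ is a box.

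4. For every box $A$, summing over all subtrees $T'$ rooted at $A$,
$$
\sum_{T'}q(T')\,z_n^{-K(T')}e^{\|\Pi_{T'}\epsilon\|^2/2v}\le n^{2p+1}. \tag{16}
$$

To justify the last event, note that $\mathbb E[e^{\xi^2/2}1\{|\xi|\le z_n\}]\le z_n$ for a standard normal $\xi$. Insert this indicator for each leaf in (16), which changes nothing on event 1. Given the design, the sum then has expectation at most $\sum q\le2$. Apply Markov's inequality and a union bound over boxes.

**Claim.** *Grow a tree on $r=\psi+\epsilon+u$, where $\psi\in\{f,0\}$, $\|u\|^2\lesssim m$, $\|r\|_\infty=O(\sqrt{\log n})$ and $(1-\delta)v\le\sigma^2\le c$. With high probability,*
$$K\lesssim m,\qquad\|g-\psi\|^2\lesssim m,\qquad\|g\|_\infty=O(\sqrt{\log n}).$$

The last bound is immediate from the formula for leaf values. We prove the other two in three steps.

*The upper levels approximate $\psi$.* For $\psi=f$, we follow the contraction argument of Chi et al. (2022) and Mazumder and Wang (2023). We have $|\Delta-Z^2|\le2\lambda\|r\|_\infty^2=O(\log n)$. By Lemma 2 and a union bound over at most $2n$ nodes, every choice maximizes $Z^2$ up to $O(\log n)$. Also $|Z-Z_y|\le\|u1_A\|$.

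Put $E(A)=nP(A)\operatorname{Var}\{f(X)\mid X\in A\}$. By event 2 and (10), the chosen cut, taken to be trivial at a leaf, satisfies
$$
\sqrt{n\Gamma(A,H)}\ge\sqrt{\rho E(A)}-2\|u1_A\|-c\sqrt{\log n}.
$$
Let $E_j$ be the sum of $E(A)$ over the leaves of $T_j$. Using $(a-b)_+^2\ge(1-\delta)a^2-b^2/\delta$, we obtain
$$
E_{j+1}\le(1-\rho+\delta)E_j+c(\|u\|^2+2^j\log n)\log n .
$$
At $d=\lceil\log n/\log\{2/(1-\rho)\}\rceil$, this gives $2^d=O(m)$ and $E_d\lesssim m$. By event 3, $\|f-\Pi_{T_d}f\|^2\lesssim m$. For $\psi=0$, take $d=0$.

In both cases, let $b_A^2$ be the sum of squared deviations of $\psi+u$ from its mean in a leaf $A$ of $T_d$. Then $\sum_Ab_A^2\lesssim m$.

*The lower levels add few leaves.* Let $T'$ be the subtree grown from such an $A$, with $K'$ leaves. By (2), $D(T')-D(A)$ is at most the total CART gain of $T'$. Hence
$$D(T')-D(A)\le(1+\delta)\|\Pi_{T'}\epsilon\|^2+(1+1/\delta)b_A^2 .$$
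Event 1 gives $\delta\|\Pi_{T'}\epsilon\|^2\le cK'$. Since $\sigma^2\ge(1-\delta)v$,
$$
\frac{D(T')-D(A)}{2\sigma^2}\le\frac{\|\Pi_{T'}\epsilon\|^2}{2v}+cK'+cb_A^2\log n .
$$
Combine this with (5) and (16). With probability at least $1-n^{-2}$,
$$
\Omega(T')\le K'\big(\tfrac12\log\log n+c\big)+c(1+b_A^2)\log n .
$$
Now use (6) with $t=\lceil(\log n)^s\rceil$, where $1/(2\beta)<s<1$. Then $2^t=n^{o(1)}$ and $\omega(t)-\frac12\log\log n\to\infty$. It follows that $K'\lesssim1+b_A^2$. Summing over $A$ gives $K\lesssim m$.

*The error.* Decompose
$$
g-\psi=(\Pi_T\psi-\psi)+\Pi_T\epsilon+\Pi_Tu+(S_T-\Pi_T)r+z .
$$
The first term has squared norm $\lesssim m$, because $T$ refines $T_d$. The others have squared norms at most $vKz_n^2$, $\|u\|^2$, $\lambda K\|r\|_\infty^2$ and $\sigma^2K\max_A\xi_A^2$. This proves the claim.

Finally, repeat the induction in the proof of Theorem 1. At the first update, $u=-\bar y$ and $\sigma^2=v+\operatorname{Var}f(X)+O_P(n^{-1/2})$. After each update, the residual differs from $\epsilon$ by a vector of squared norm $\lesssim m$. The next variance therefore satisfies $|\sigma^2-v|\le n^{-\phi/2+o(1)}$, and the claim applies at all $LI$ updates.

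Summing event 3 over the leaves of each tree gives $\int(g_l-\psi_l)^2dP\lesssim m/n$. Adding the trees and $\bar y$ proves the theorem. ∎

## Appendix C: Relaxed projections (Lemma 5)

We first treat $b=0$. Let $B$ be a product of maps $w\mapsto w-\theta\langle w,u\rangle u$ whose directions span a space $W$ of dimension $m$. We claim that
$$
\|Bw\|^2\le\|w\|^2-c_m\|\Pi_Ww\|^2,\qquad c_m=\tfrac12(\eta^2/3)^m . \tag{17}
$$

This is trivial for $m=0$. Every factor is a contraction, so we may stop at the first factor that completes the span. Let $u$ be its direction. Let $B'$ be the product of the earlier factors, whose directions span $W'$. Put $x=\|\Pi_{W'}w\|$ and $z=\langle B'w,u\rangle$. By induction, the squared norm falls by at least
$$c_{m-1}x^2+z^2/2\ge c_{m-1}(x^2+z^2).$$

Let $u'$ be a unit vector in $W$ orthogonal to $W'$. The map $B'$ preserves the component along $u'$ and contracts the component in $W'$. Hence $\eta|\langle w,u'\rangle|\le|z|+x$, and so $\|\Pi_Ww\|^2\le3(x^2+z^2)/\eta^2$. This proves (17). In particular, $B$ has norm at most $1-\zeta$ on $W$.

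Now allow $|b|\le a$, and put $\Lambda_m=(3/\zeta)^m$. We show by induction that a run started at zero, whose directions span at most $m$ dimensions, stays within $\Lambda_ma$ of zero.

Take any run whose directions span a space $W$ of dimension $m$. Divide it into consecutive *epochs*, each ending as soon as its own directions span $W$. The last epoch may be incomplete.

Within an epoch, the iterate is the sum of a homogeneous part and a part started from zero. Before the step that completes the epoch, the directions span at most $m-1$ dimensions. By induction, the second part therefore has norm at most $(\Lambda_{m-1}+1)a\le2\Lambda_{m-1}a$. By (17), every iterate after $j$ complete epochs satisfies
$$
\|\Pi_Ww\|\le(1-\zeta)^j\|w_0\|+2\Lambda_{m-1}a(1+1/\zeta)\le(1-\zeta)^j\|w_0\|+(\Lambda_m-1)a. \tag{18}
$$
Taking $w_0=0$ closes the induction. Adding the homogeneous part proves (i).

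For (ii), let $J=\lceil\zeta^{-1}\log(\Lambda+\|w_0\|/a)\rceil$. Let $n_m$ be the largest number of steps with $|\langle w,u\rangle|>\Lambda a$ in any stretch of the run whose directions span at most $m$ dimensions.

Apply (18) to such a stretch, bounding its starting point by (i). No such step occurs after $J$ complete epochs, and each earlier epoch contains at most $n_{m-1}+1$ of them. Thus $n_0=0$ and $n_m\le J(n_{m-1}+1)$, which gives $n_M\le(J+1)^M$. ∎
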